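\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Periodic Event-triggered Control of Port-Hamiltonian Systems with Several Equilibria: Capture by Saddles and Its Prevention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the energy of a port-Hamiltonian loop has saddle points, the natural goal is convergence to a minimum from almost every initial state. We show that periodic event-triggering with a relative threshold can destroy this property for arbitrarily small thresholds, sampling periods and delays. If a real stable mode of a saddle satisfies a sign and minimum-phase condition, the saddle attracts an open set for thresholds in explicit windows and delays much shorter than the period. The upright position of a pendulum under velocity feedback is an instance. We then give a remedy: dither each packet by an arbitrarily small relative amount, and force transmissions on a prescribed set of samples. Consider any analytic loop with nondegenerate critical points that satisfies a Lyapunov-Krasovskii dissipation inequality and has i.i.d., order-preserving delays. If the prescribed set contains arbitrarily long runs, almost every initial state converges almost surely to a minimum. Such a set can be arbitrarily sparse, and no set with bounded runs works for all these loops and dither amplitudes.
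\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ort-Hamiltonian} models describe a physical system through its energy, its dissipation and the ports by which it exchanges power \cite{vdS}. In many standard applications, such as pendula, rigid bodies and power grids, the energy depends on angles and has saddle points. Every critical point of the energy is an equilibrium, so global asymptotic stability is impossible. What energy-based control delivers is \emph{almost global convergence}: the initial states that fail to approach a minimum form a set of measure zero.

When the ports are connected through a network, event-triggered control \cite{Tabuada} and its periodic version \cite{Heemels,Yue} reduce the traffic. Building on work on delayed port-Hamiltonian systems such as \cite{Schiffer}, Aranda-Escol\'astico, Colombo, Guinaldo and Visioli \cite{ACGV} obtained a Lyapunov-Krasovskii test for a periodic event-triggered interconnection with time-varying delays. Their test accepts an indefinite Hessian, and they report it feasible for a pendulum over the whole circle, upright position included. In this situation the test implies that every solution approaches some critical point. It leaves open whether the saddles are avoided.

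Existing robustness results do not settle this question. Input-to-state multistability \cite{Efimov,Forni} bounds the distance to the set of all equilibria, stable or not. Stable manifold arguments \cite{AngeliPraly,Lee} require a perturbation, or a sequence of maps, that does not depend on the initial state. Musat and Boumal \cite{MB} identify this obstacle for line-search methods, and remove it by making the step eventually constant. The analogous device here would switch off the trigger near the equilibria, where the loop spends most of its time. Classical stochastic results \cite{Pemantle} assume that noise excites the unstable directions.

This paper makes three contributions, all for analytic loops with nondegenerate critical points.

\emph{1) Emulation does not preserve almost global convergence} (Theorem~\ref{th:trap}). Near a saddle, the choice between two consecutive inter-event times acts as a relay. Under a sign and minimum-phase condition, this relay holds the unstable modes in check and an open set converges to the saddle. This occurs for open sets of arbitrarily small thresholds and periods $h$, and it survives delays and relative noise up to $h^3$.

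\emph{2) The capturing thresholds can be located} (Theorem~\ref{th:windows}). Suppose that there is no delay and that the stable modes of the saddle are real, simple and observable. For small parameters and all but countably many periods, capture requires a threshold in windows whose width has the same order as in Theorem~\ref{th:trap}.

\emph{3) The property can be restored} (Theorems~\ref{th:cure} and~\ref{th:sharp}). Assume a dissipation inequality of the kind certified in \cite{ACGV}, and i.i.d.\ delays that preserve the order of packets. Then a schedule of forced transmissions, combined with arbitrarily small relative dither, guarantees almost global convergence with probability one for all such loops if and only if it contains arbitrarily long runs. No controllability is assumed, and the certified threshold, period and delay bound need not be reduced.

The action of the event map on directions has been used to study inter-event times in \cite{Postoyan,Rajan,Gleizer}, and chaotic patterns are exhibited in \cite{Gleizer}. We use this action at an equilibrium that is unstable for the ideal loop. The resulting motion resembles the micro-chaos of quantized control \cite{Haller}, and we estimate it by a standard sliding-mode argument \cite{Utkin}. The proof of the remedy adapts the dichotomy criterion of \cite{SackerSell}, and uses division in an ideal of analytic functions to obtain uniform bounds, as in \cite{FY}.

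Section II formulates the problem. Section III contains the general results. Section IV applies them to two loops and proves that long runs are necessary. Section V concludes.

\section{Port-Hamiltonian Interconnections and Problem Formulation}

\subsection{Port-Hamiltonian interconnections}

Consider two systems $\Sigma_1$ and $\Sigma_2$,
\begin{align*}
\dot x_i&=(J_i(x_i)-R_i(x_i))\nabla H_i(x_i)+G_i(x_i)u_i,\\
y_1&=G_1^\top\nabla H_1,\qquad y_2=G_2^\top\nabla H_2+Du_2,
\end{align*}
with $J_i=-J_i^\top$, $R_i\succeq0$ and a constant $D\succeq0$. The setting of \cite{ACGV} is $D=0$. Static damping injection is the case in which $\Sigma_2$ has no state. The interconnection is $u_1=-y_2$, $u_2=\hat y$, where $\hat y$ is the networked copy of $y:=y_1$.

The state $\xi=(x_1,x_2)$ lies in $\mathcal X$, which is $\R^n$ with some coordinates possibly taken modulo $2\pi$. The loop has the form
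\begin{equation}\label{eq:loop}
\dot\xi=f(\xi)+g(\xi)(\hat y-y),\qquad y=c(\xi)\in\R^m .
\end{equation}
The energy $\Hc=H_1+H_2$ does not increase along the \emph{ideal loop} $\dot\xi=f(\xi)$, and $f$ and $c$ vanish at its critical points. A \emph{saddle} is any critical point that is not a local minimum.

\begin{assumption}\label{as:1}
The data are real analytic, $c\not\equiv0$, and the critical points of $\Hc$ are nondegenerate. Solutions of \eqref{eq:loop} with constant $\hat y$ exist for all $t\ge0$.
\end{assumption}

\subsection{Problem description}

Fix a period $h>0$, a threshold $\sigma>0$ and a weight $\Omega\succ0$. We write $s=\sqrt\sigma$. Outputs carry the norm $|y|=(y^\top\Omega y)^{1/2}$, and $\|\cdot\|$ is the induced matrix norm. Let $y_\ell=y(\ell h)$.

The mechanism has two further parameters, a set $\Pc\subset\mathbb N$ of forced transmissions and a dither amplitude $\varepsilon\in[0,s]$. The index $\ell$ is an \emph{event} if $\ell=0$, if $\ell\in\Pc$, or if
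\begin{equation}\label{eq:trigger}
|\hat y_{\ell-1}-y_\ell|\ge s|y_\ell| .
\end{equation}
We set
\[
\hat y_\ell=\begin{cases}(I+\Gamma_\ell)y_\ell&\text{at an event},\\ \hat y_{\ell-1}&\text{otherwise},\end{cases}
\]
where the matrices $\Gamma_\ell$ are independent and uniform on $\{\|\Gamma\|\le\varepsilon\}$. The \emph{standard mechanism}, used in \cite{ACGV}, is $\Pc=\emptyset$, $\varepsilon=0$.

The delays satisfy $0\le\tau_m\le\tau_\ell\le\tau_M$ and $\tau_M-\tau_m<h$, so packets arrive in order. The delays themselves may exceed $h$. The hold applies $\hat y(t)=\hat y_\ell$ on $[\ell h+\tau_\ell,(\ell+1)h+\tau_{\ell+1})$, and it is initialized with $\hat y_0$.

For every $\ell$ we have
\begin{equation}\label{eq:W}
\hat y_\ell=(I+W_\ell)y_\ell,\qquad\|W_\ell\|\le s,
\end{equation}
with $W_\ell=\Gamma_\ell$ at events and $W_\ell=(\hat y_\ell-y_\ell)y_\ell^\top\Omega/|y_\ell|^2$ otherwise. Let $\delta_M=h+\tau_M$. A Lipschitz arc on $[t_0-\delta_M,t_1]$ is \emph{admissible} if it solves \eqref{eq:loop} on $[t_0,t_1]$ with
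\[
\hat y(t)=(I+W(t))\,y(t-\delta(t))
\]
for some piecewise continuous $W$ and $\delta$ with $\|W\|\le s$ and $0\le\delta\le\delta_M$.

\begin{assumption}\label{as:2}
There are $\alpha,\kappa>0$ and a $C^2$ function $U$ with compact sublevel sets, whose gradient vanishes at the critical points of $\Hc$, such that every admissible arc satisfies
\begin{equation}\label{eq:diss}
U(\xi(t_1))+\alpha\!\int_{t_0}^{t_1}\!|\nabla\Hc|^2\le U(\xi(t_0))+\kappa\!\int_{t_0-\delta_M}^{t_0}\!|\dot\xi|^2 .
\end{equation}
\end{assumption}

\begin{remark}
For constant $J_i,R_i,G_i$, a bounded Hessian and an energy with compact sublevel sets, \eqref{eq:diss} is the integrated form of the inequality certified by the polytopic test of \cite{ACGV}, with $U=\Hc+\nabla\Hc^\top P\nabla\Hc$. Lemma~\ref{le:small} below gives an independent sufficient condition.
\end{remark}

\textbf{Problem statement}: Decide whether, under Assumptions \ref{as:1}--\ref{as:2}, the standard mechanism drives almost every initial state to a local minimum of $\Hc$. If it does not, find the schedules $\Pc$ that guarantee this for every $\varepsilon\in(0,s]$.

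\section{Analysis and Control Design}

We begin with three technical results. The letter $K$ denotes constants that may change from line to line. The first lemma collects Noetherianity, Krull's intersection theorem and Cartan's division theorem with bounds.

\begin{lemma}[see {\cite[Ch.~II]{GR}}]\label{le:cartan}
Let $\mathcal O$ be the ring of holomorphic germs at the origin of a finite-dimensional complex space, $\mathfrak m$ its maximal ideal, and $\mathcal I$ an ideal.

(a) Every generating set of $\mathcal I$ contains a finite one, and $\mathcal I=\bigcap_q(\mathcal I+\mathfrak m^q)$.

(b) Let $\varphi_1,\dots,\varphi_J$ generate $\mathcal I$, and let $\mathcal B$ be an open ball about $0$. There are $K$ and a neighborhood of $0$ on which
\[
|\varphi(X)|\le K\sup\nolimits_{\mathcal B}|\varphi|\,\max\nolimits_j|\varphi_j(X)|
\]
for all bounded holomorphic $\varphi$ on $\mathcal B$ with germ in $\mathcal I$.
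\end{lemma}

\begin{lemma}\label{le:small}
Let $g$ be bounded and $c$ globally Lipschitz. Let $U\in C^2$ have compact sublevel sets, with $|f|+|c|+|\nabla U|\le K|\nabla\Hc|$ and $\nabla U^\top f\le-2\alpha|\nabla\Hc|^2$. Then Assumption~\ref{as:2} holds for all sufficiently small $s$ and $\delta_M$.
\end{lemma}

\begin{proof}
The error $e=\hat y-y$ satisfies $|e(t)|\le Ks|\nabla\Hc|+K\int_{t-\delta_M}^t|\dot\xi|$, and $|\dot\xi|\le K(|\nabla\Hc|+|e|)$ for $t\ge t_0$. Square, integrate and use the Cauchy-Schwarz inequality. For small $\delta_M$ this gives
\[
\int_{t_0}^{t_1}|e|^2\le K(s^2+\delta_M^2)\int_{t_0}^{t_1}|\nabla\Hc|^2+K\int_{t_0-\delta_M}^{t_0}|\dot\xi|^2 .
\]
Now integrate $\dot U\le-\frac32\alpha|\nabla\Hc|^2+K|e|^2$.
\end{proof}

When a critical point $\xi^*$ is fixed, we translate it to $0$ and write $A=\partial f(0)$, $B=g(0)$, $C=\partial c(0)$, $M=\nabla^2\Hc(0)$ and $U_2(x)=\frac12x^\top\nabla^2U(0)x$. The linearized loop is $\dot x=Ax+B(\hat y-Cx)$.

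\begin{lemma}\label{le:basic}
Under Assumptions \ref{as:1}--\ref{as:2}, every solution of the networked loop converges to a critical point, and the local minima are stable. At each critical point, $A$ is hyperbolic and the admissible arcs of the linearized loop satisfy
\begin{equation}\label{eq:lin}
U_2(x(t_1))+\alpha\!\int_{t_0}^{t_1}\!|Mx|^2\le U_2(x(t_0))+\kappa\!\int_{t_0-\delta_M}^{t_0}\!|\dot x|^2 .
\end{equation}
At a saddle, $A$ is not Hurwitz and $U_2$ takes a negative value.
\end{lemma}

\begin{proof}
Extend a solution by a constant for $t\le0$. It is admissible by \eqref{eq:W}. Hence $U(\xi(t))\le U(\xi(0))$, both $\xi$ and $\dot\xi$ are bounded, and $\nabla\Hc(\xi)\in L^2$. By Barbalat's lemma $\nabla\Hc(\xi)\to0$. The critical points are isolated, so $\xi$ converges.

Given a linear admissible arc $x$, solve the nonlinear equation with the same $W,\delta$ and with history $\epsilon x$. By Gronwall's lemma the solution is $\epsilon x+O(\epsilon^2)$. Dividing \eqref{eq:diss} by $\epsilon^2$ and letting $\epsilon\to0$ gives \eqref{eq:lin}.

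Take $W=0$, $\delta=0$ and a constant history. Then bounded solutions of $\dot x=Ax$ lie in $L^2$, so $A$ is hyperbolic. Moreover, $U_2\ge0$ implies that $A$ is Hurwitz, which in turn implies that $U_2$ is positive definite. Since $\Hc$ does not increase along the ideal loop, the hyperbolic matrix $A$ is Hurwitz exactly at the local minima. This proves the claims about saddles. At a minimum, $U$ has a strict local minimum, which gives stability.
\end{proof}

The same proof and the stable manifold theorem show that the ideal loop converges to a minimum from almost every initial state.

\subsection{Capture by a saddle}

Fix a saddle. Let $-\mu<0$ be a simple eigenvalue of $A$, with right and left eigenvectors $v$ and $w$ such that $wv=1$ and $Cv\ne0$. Put $E=\ker w$ and $\Pi=I-vw$, and define on $E$
\begin{gather*}
\bar A=(A+\mu I)|_E,\qquad \bar b=\tfrac\mu2\,\Pi BCv,\\
\bar cz=-\frac{(Cv)^\top\Omega C\bar Az}{|Cv|^2},\qquad\gamma=-\bar c\bar A^{-1}\bar b .
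\end{gather*}

\begin{definition}
The mode $-\mu$ is \emph{trapping} if $\bar c\bar b>0$ and the polynomial
\begin{equation}\label{eq:num}
\det(pI-\bar A)\;\bar c\,(pI-\bar A)^{-1}\bar b
\end{equation}
has no root with $\operatorname{Re}p\ge0$.
\end{definition}

If $\hat y=Cx(0)$ is held, the linearized loop gives $x(t)=\Phi(t)x(0)$, where $\Phi(t)=I+tL(t)$ and
\[
L(t)=\frac1t\int_0^te^{(A-BC)r}A\,dr=A+\tfrac t2(A-BC)A+O(t^2).
\]
For small $t$, let $-\mu(t)$ be the eigenvalue of $L(t)$ near $-\mu$, and set
\[
S(t)=\frac{t\mu(t)}{1-t\mu(t)}=\mu t+O(t^2).
\]

\begin{theorem}\label{th:trap}
Let Assumption~\ref{as:1} hold and let the saddle $\xi^*$ have a trapping mode. Then $\gamma\ne0$, and there is $T_*>0$ with the following property. Let $k\ge1$ be an integer with $(k+1)h\le T_*$, let $\Pc=\emptyset$ and $\varepsilon,\tau_M\in[0,h^3]$, and let
\begin{equation}\label{eq:window}
s=S(kh)+\beta\gamma kh^2
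\end{equation}
with $\beta\in[\frac14,\frac34]$. Then all solutions starting in some nonempty open set converge exponentially to $\xi^*$, for every realization of the delays and the dither.
\end{theorem}

We first describe how a hold acts on directions. For small $\theta\in E$ and $t$,
\[
\Phi(t)(v+\theta)=\big(1+t\,wL(t)(v+\theta)\big)\big(v+\theta+t\,\Theta(\theta,t)\big),
\]
where
\[
\Theta(\theta,t)=\frac{(\Pi-\theta w)L(t)(v+\theta)}{1+t\,wL(t)(v+\theta)} .
\]
The ratio tested in \eqref{eq:trigger} is
\[
\rho(\theta,t)=t\,\frac{|CL(t)(v+\theta)|}{|C\Phi(t)(v+\theta)|}.
\]
Both $\Theta$ and $\rho/t$ are analytic near $(0,0)$, and
\begin{equation}\label{eq:taylor}
\begin{aligned}
\Theta(\theta,t)&=\bar A\theta+\bar bt+O(|\theta|^2+t^2),\\
\rho(\theta,t)/t&=\mu+\bar c\theta+O(|\theta|^2+t).
\end{aligned}
\end{equation}
In particular, $\partial_t\rho\ge\mu/2$ and $|\partial_\theta\rho|\le Kt$ near $(0,0)$. Since $\bar A$ is invertible, $\Theta=0$ defines a curve $\theta^*(t)=-\bar A^{-1}\bar b\,t+O(t^2)$. The vector $v+\theta^*(t)$ is the eigenvector of $L(t)$ for $-\mu(t)$, so $\rho(\theta^*(t),t)=S(t)$.

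\begin{lemma}\label{le:relay}
Let $T=(k+1)h$ be small, let $\varepsilon,\tau_M\le h^3$, and let \eqref{eq:window} hold with $\beta\in[0,1]$. Suppose that at an event
\begin{equation}\label{eq:chart}
\xi=a\big(v+\theta^*((k+\beta)h)+hz\big)
\end{equation}
with $0<a\le h^3$, $z\in E$ and $|z|\le1$, and that the value then in the hold has norm at most $2a|Cv|$.

(a) In the absence of a forced event, \eqref{eq:trigger} first holds after $k$ or $k+1$ periods. It holds after $k$ periods if and only if $\bar cz+O(T)\ge0$.

(b) If the next event, triggered or forced, comes after the time $T_u=(k+u)h$ with $u\in\{0,1\}$, the new coordinates are
\begin{equation}\label{eq:relay}
\begin{aligned}
a^+&=a\big(1-T_u(\mu+O(T))\big),\\
z^+&=z+T_u\big(\bar Az+(u-\beta)\bar b+O(T)\big),
\end{aligned}
\end{equation}
and the bound on the hold is again satisfied.

The constants in $O(\cdot)$ depend only on the loop, the mode and $\Omega$.
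\end{lemma}

\begin{proof}
Write $\xi=a(v+\theta)$. For a time $t\le T$ after the event, and until the next one, the solution equals $a\Phi(t)(v+\theta)+O(ah^3)$. Indeed, the delay, the dither and the nonlinear terms contribute $O(a\tau_M)$, $O(a\varepsilon)$ and $O(a^2)$. The tested ratio is therefore $\rho(\theta,t)+O(h^3)$.

We have $\theta-\theta^*(kh)=h(z-\beta\bar A^{-1}\bar b+O(T))$. The mean value theorem and \eqref{eq:window} give
\[
\rho(\theta,kh)-s=kh^2(\bar cz+O(T)).
\]
The error $O(h^3)$ can be absorbed in this expression. The right side is $O(Th)$, whereas $\rho$ grows by at least $\mu h/2$ per period. This proves (a).

Since $\Theta$ vanishes at $(\theta^*((k+\beta)h),(k+\beta)h)$, the mean value theorem also gives
\[
\Theta(\theta,T_u)=h\big(\bar Az+(u-\beta)\bar b+O(T)\big).
\]
An error $O(h^3)$ in $\theta^+$ is an error $O(h^2)=T_uO(T)$ in $z^+$, so \eqref{eq:relay} follows. Finally, the packet arrives within one period and has norm $a^+|Cv|(1+O(T))$.
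\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
Write $z=z'+\eta\bar b/(\bar c\bar b)$, with $\eta=\bar cz$ and $z'\in\ker\bar c$. Let $A'$ be the diagonal block of $\bar A$ on $\ker\bar c$. By Cramer's rule, \eqref{eq:num} equals $\bar c\bar b\det(pI-A')$. Thus $A'$ is Hurwitz, and evaluation at $p=0$ shows that $\gamma\ne0$.

Let $P'\succ0$ solve $A'^\top P'+P'A'=-I$, and put $V(z)=z'^\top P'z'+\eta^2$. The derivative of $V$ along $\bar Az+(u-\beta)\bar b$ is at most
\[
-|z'|^2+K|\eta||z|+2\bar c\bar b\,\eta(u-\beta).
\]
By Lemma~\ref{le:relay}(a), the value of $u$ selected by the trigger satisfies $\eta(u-\beta)\le-|\eta|/4+O(T)$. Fix $r>0$ so small that $V(z)<r$ implies $|z|\le1$ and $K|z|+|\eta|\le\bar c\bar b/2$. For such $z$ the derivative is at most $-|z'|^2-\eta^2+O(T)$. Hence, for some fixed $\nu>0$,
\[
V(z^+)\le(1-\nu T_u)V(z)+KT_uT .
\]
If $\nu T_*<1$ and $KT_*\le\nu r$, then $V(z)<r$ implies $V(z^+)<r$.

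Start from the open set of states \eqref{eq:chart} with $0<a<h^3$ and $V(z)<r$. By induction, Lemma~\ref{le:relay} applies at every event, and $a^+\le(1-\mu T_u/2)a$. The solution converges exponentially to the saddle.
\end{proof}

The theorem places no restriction on the number of unstable directions. When the output determines the state, a controllability condition and a suitable weight are enough.

\begin{corollary}
Suppose that $n\ge2$, $C$ is injective and $(\bar A,\bar b)$ is controllable. Then the mode $-\mu$ is trapping for a nonempty open set of weights $\Omega$.
\end{corollary}

\begin{proof}
The pair $(\bar A,\bar b)$ does not depend on $\Omega$. By controllability, some functional $c_0$ in place of $\bar c$ makes \eqref{eq:num} equal to $(p+1)^{n-2}$, and then $c_0\bar b=1$. Define a functional $\psi$ by $\psi v=1$ and $\psi|_E=-c_0\bar A^{-1}$. Choose $\Omega$ so that $Cv$ is orthogonal to $C\ker\psi$. Then $\bar c=c_0$. The trapping condition is open.
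\end{proof}

\subsection{Location of the capturing thresholds}

\begin{theorem}\label{th:windows}
Let Assumption~\ref{as:1} hold, and use the standard mechanism without delay. Let $\xi^*$ be a saddle at which $A$ is hyperbolic and all stable eigenvalues $-\mu_j$ are real and simple, with eigenvectors $v_j\notin\ker C$. Let $S_j$ be the function $S$ of the mode $-\mu_j$. There are $K,\epsilon_0>0$ and a countable set $\mathcal E$ such that, for $s,h<\epsilon_0$ and $h\notin\mathcal E$, the basin of $\xi^*$ has measure zero unless
\begin{equation}\label{eq:res}
|s-S_j(kh)|\le Kkh^2
\end{equation}
for some $j$ and some integer $1\le k\le Ks/h$.
\end{theorem}

\begin{proof}
As in Lemma~\ref{le:basic}, $A$ is not Hurwitz. Consider a solution converging to $\xi^*=0$. If it vanishes at a sample, every later sample is an event, and Step 4 applies. Assume that it does not.

\emph{Step 1: the solution aligns with one mode.} By \eqref{eq:W} and Gronwall's lemma on each period, $|\dot\xi-A\xi|\le K(s+h)|\xi|$ for large $t$. Order $\mu_1<\dots<\mu_r$. Choose an inner product that makes the unstable subspace $E_0$ and the lines $\R v_j$ orthogonal, and for which $\langle x,Ax\rangle$ is positive definite on $E_0$. Let $q_j$ be the fraction of $|\xi|^2$ carried by $E_0\oplus\R v_1\oplus\dots\oplus\R v_j$. The spectral gaps give
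\[
\dot q_j\ge\nu q_j(1-q_j)-K(s+h)
\]
for some $\nu>0$. Fix a small $\eta>0$. If $s+h$ is small enough, each $q_j$ eventually remains in $[0,\eta]$ or in $[1-\eta,1]$. The second case is impossible for $q_0$, because $|\xi|$ would grow, and it holds for $q_r=1$. For the first $j$ for which it holds, $q_j-q_{j-1}\ge1-2\eta$ eventually.

We use the coordinates of this mode. At late events, $\xi$ is a multiple of $v+\theta_i$ with $|\theta_i|\le K\sqrt\eta$. Since $\rho\ge\mu t/2$, the events never stop, and the inter-event times satisfy $T_i\le K(s+h)$.

\emph{Step 2: the direction varies no more than the timing.} Let $T^-=\liminf T_i$, $T^+=\limsup T_i$ and $\phi_i=\theta_i-\theta^*(T^-)$. By \eqref{eq:taylor}, $\phi_{i+1}=\phi_i+T_i(\bar A\phi_i+d_i)$, where
\[
|d_i|\le K(\sqrt\eta+s+h)|\phi_i|+K(T^+-T^-)+o(1).
\]
The matrix $\bar A$ is hyperbolic. In an adapted norm, the stable and unstable components satisfy
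\begin{align*}
|\phi^s_{i+1}|&\le(1-\nu T_i)|\phi_i^s|+KT_i|d_i|,\\
|\phi^u_i|&\le(1-\nu T_i)|\phi_{i+1}^u|+KT_i|d_i|,
\end{align*}
after decreasing $\nu$. The sequence is bounded, so iterating these inequalities gives $\limsup|\phi_i|\le K\limsup|d_i|$. For small $\eta,s,h$ we obtain
\[
\limsup|\phi_i|\le K(T^+-T^-).
\]

\emph{Step 3: variable timing forces \eqref{eq:res}.} Suppose that $T^+>T^-$. Both values occur infinitely often. Hence $(\theta_i)$ has limit points $\theta'$ and $\theta''$ with
\begin{align*}
\rho(\theta',T^-)\ge s&\ge\rho(\theta'',T^+-h)\\
&\ge\rho(\theta'',T^-)+\tfrac\mu2(T^+-T^--h).
\end{align*}
By Step 2, both $\rho(\theta',T^-)$ and $\rho(\theta'',T^-)$ are within $KT^-(T^+-T^-)$ of $S_j(T^-)$. Since $T^-$ is small, this forces $T^+-T^-<2h$, so $T^+-T^-=h$. Then \eqref{eq:res} holds with $kh=T^-$. For small $h$ it also implies $kh\le Ks$.

\emph{Step 4: constant timing gives a null set.} Let $\Psi_t$ map $\xi$ to the state reached at time $t$ with $\hat y\equiv c(\xi)$. It is analytic on the connected space $\mathcal X$, and $\partial\Psi_t(0)=\Phi(t)$. Let $\mathcal E$ be the countable set of $h$ for which $\det\Phi(kh)=0$ for some $k$. For $h\notin\mathcal E$, every $\Psi_{kh}$ has a nonsingular Jacobian almost everywhere, so it pulls back null sets to null sets.

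If $T_i$ is eventually equal to a small value $kh$, the sequence of event states enters the local stable manifold of $\Psi_{kh}$. This manifold is null, because $\Phi(kh)$ is hyperbolic and has an unstable eigenvalue. There are countably many choices for $k$ and for the preceding inter-event times. The corresponding initial states therefore form a null set.
\end{proof}

\begin{remark}
Suppose that Theorem~\ref{th:windows} applies and that one mode is trapping. Let $s_0$ be small, and let $h\notin\mathcal E$ be at most a small multiple of $s_0$. The windows \eqref{eq:res} in $(0,s_0)$ have total length $O(s_0^2)$. The windows \eqref{eq:window} have length $|\gamma|kh^2/2$ and spacing about $\mu h$, so they are disjoint, and their total length in $(0,s_0)$ is also of order $s_0^2$. Thus a proportion of order $s_0$ of the thresholds $s<s_0$ captures a set of positive measure. Faster sampling does not make this proportion tend to zero.
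\end{remark}

\subsection{Restoring almost global convergence}

Call $\Pc$ \emph{thick} if it contains arbitrarily long runs of consecutive integers. An example is $\bigcup_j\{n_j,\dots,n_j+j\}$. If $n_j$ grows fast enough, the number of forced transmissions up to time $t$ grows more slowly than any prescribed function tending to infinity.

\begin{theorem}\label{th:cure}
Let Assumptions \ref{as:1}--\ref{as:2} hold. Let the delays be i.i.d., possibly constant, independent of the dither, and with $\tau_M-\tau_m<h$. If $\Pc$ is thick and $0<\varepsilon\le s$, then for almost every $\xi(0)$ the solution converges with probability one to a local minimum of $\Hc$.
\end{theorem}

There are two difficulties. The dither vanishes at the saddle and need not reach the unstable modes of the linearization. Also, between two runs the trigger may undo the effect of the dither, as Theorem~\ref{th:trap} shows. We will find finitely many patterns of dither and delay such that, from almost every nearby state, one of them causes an escape that no later decision of the trigger can prevent.

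Fix a saddle $\xi^*=0$. Put $d=\lceil\tau_m/h\rceil$ and $t_\ell=\ell h+\tau_m$. The interval $[t_\ell,t_{\ell+1})$ contains exactly one arrival time, $\ell h+\tau_\ell$, and one sampling time, $(\ell+d)h$. Hence, for $\ell\ge1$, the vector
\[
X_\ell=(\xi(t_\ell),\hat y_{\ell-1},\dots,\hat y_{\ell+d-1})
\]
obeys a recursion
\[
X_{\ell+1}=F(X_\ell,\omega_\ell),\qquad\omega_\ell=(W_{\ell+d},\tau_\ell).
\]
We call $\omega_\ell$ a \emph{letter}. It belongs to the compact convex set
\[
\hat{\mathbb A}=\{\|W\|\le s\}\times[\tau_m,\tau_M].
\]
Let $\mathbb A\subset\hat{\mathbb A}$ consist of the letters whose delay is in the support of the delay law. Let $\mathbb A_\varepsilon\subset\mathbb A$ consist of those that also have $\|W\|\le\varepsilon$.

The map $F$ is composed of analytic flows and vanishes at $X=0$. It extends holomorphically to $X$ in a fixed complex ball and to $W$ in a complex neighborhood of $\{\|W\|\le s\}$, continuously in the delay. Let $\mathcal A(\omega_\ell)=\partial_XF(0,\omega_\ell)$, $\omega_*=(0,\tau_m)$ and $\mathcal A_*=\mathcal A(\omega_*)$. From now on, complex vectors and sequences carry the maximum norm.

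\begin{lemma}\label{le:dich}
For $\omega\in\hat{\mathbb A}^{\mathbb Z}$, the operator
\[
(\mathcal L_\omega Y)_\ell=Y_\ell-\mathcal A(\omega_{\ell-1})Y_{\ell-1}
\]
is invertible on bounded complex sequences indexed by $\mathbb Z$, with inverse bounded uniformly in $\omega$. Moreover, $\mathcal A_*$ has an eigenvalue of modulus greater than one.
\end{lemma}

\begin{proof}
A real element of the kernel gives a bounded Lipschitz solution $x$ of the linearized loop on $\R$, admissible on every interval. By \eqref{eq:lin}, $x\in L^2(\R)$. Hence $x$, and then $\dot x$, tends to zero at $\pm\infty$. Letting $t_0\to-\infty$ and $t_1\to\infty$ in \eqref{eq:lin} gives $x=0$. By \eqref{eq:W} the held values vanish too. So every $\mathcal L_\omega$ is injective.

Suppose that $\|Y^j\|=1$ and $\mathcal L_{\omega^j}Y^j\to0$. Shift indices so that $|Y_0^j|\ge1/2$, and pass to a pointwise convergent subsequence of $(\omega^j,Y^j)$. The limit contradicts injectivity. Thus the operators are uniformly bounded below.

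Injectivity for the constant sequence $\omega_*$ shows that $\mathcal A_*$ has no eigenvalue on the unit circle, so the corresponding operator is invertible. The segment from this sequence to any $\omega$ gives a norm-continuous path of operators. By the method of continuity, all are invertible.

Finally, start the linearized loop with letters $\omega_*$ from a constant history with $U_2(x(0))<0$. By \eqref{eq:lin}, $x$ does not tend to zero. Hence $\mathcal A_*$ has an eigenvalue outside the open unit disc, and so outside the closed one.
\end{proof}

\begin{lemma}\label{le:words}
There are a real neighborhood $\mathcal N$ of $X=0$, a null set $Z$, an integer $N$, and relatively open sets $O_1,\dots,O_J\subset\mathbb A^N$, each meeting $\mathbb A_\varepsilon^N$, with the following property. For each $X\in\mathcal N\setminus Z$ there is a measurably chosen index $j(X)$ such that the orbit of $X$ leaves $\mathcal N$ under every $\omega\in\mathbb A^{\mathbb N}$ that begins with a word in $O_{j(X)}$.
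\end{lemma}

\begin{proof}
\emph{Step 1: an equation for the orbits that stay.} Extend $\omega=(\omega_0,\omega_1,\dots)\in\mathbb A^{\mathbb N}$ by $\omega_*$ at negative indices. For complex $X$, consider
\begin{equation}\label{eq:Y}
Y_\ell=\begin{cases}\mathcal A_*Y_{\ell-1},&\ell<0,\\ \mathcal A_*Y_{-1}+X,&\ell=0,\\ F(Y_{\ell-1},\omega_{\ell-1}),&\ell>0.\end{cases}
\end{equation}
This reads $\mathcal L_\omega Y=X\mathbf 1_{\{0\}}+\mathcal R_\omega(Y)$, where $\mathcal R_\omega(0)=0$ and $\mathcal R_\omega$ has Lipschitz constant $O(r)$ on the ball of radius $r$, uniformly in $\omega$. By Lemma~\ref{le:dich} and the contraction principle, there are $r_1>r_2>0$ such that \eqref{eq:Y} has exactly one solution with $\|Y\|\le r_1$ whenever $|X|<r_2$. Define
\[
\Delta_\omega(X)=Y_{-1}.
\]
This function has four properties.

(i) If the orbit of $X$ under $\omega$ stays in the ball of radius $r_1$, then $\Delta_\omega(X)=0$. Indeed, the orbit extended by zeros solves \eqref{eq:Y}.

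(ii) It is holomorphic in $X$, and jointly analytic in $X$ and any finite number of the matrices $W$ in $\omega$. Indeed, the contraction persists under small complex changes of these matrices, and its iterates converge uniformly.

(iii) It is not identically zero. Let $\mathcal A_*\chi=\lambda\chi$ with $|\lambda|>1$ and $\chi\ne0$ small. The sequence equal to $\lambda^{\ell+1}\chi$ for $\ell<0$, and to $0$ otherwise, solves \eqref{eq:Y} with $X=-\lambda\chi$. So $\Delta_\omega(-\lambda\chi)=\chi$.

(iv) The map $\omega\mapsto\Delta_\omega$ is continuous from the product topology to the uniform norm on $\mathcal B=\{|X|<r_2/2\}$. Pointwise limits of solutions of \eqref{eq:Y} are solutions, so uniqueness gives continuity for each $X$. The bound $|\Delta_\omega|\le r_1$ and Montel's theorem make it uniform on $\mathcal B$.

\emph{Step 2: the dither generates the whole ideal.} Let $\mathcal I\subset\mathcal O$ be generated by the components of all $\Delta_\omega$ with $\omega\in\mathbb A_\varepsilon^{\mathbb N}$. We claim that $\mathcal I$ contains the components of $\Delta_\omega$ for every $\omega\in\mathbb A^{\mathbb N}$.

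The class of a component in $\mathcal O/(\mathcal I+\mathfrak m^q)$ is a linear function of finitely many Taylor coefficients. It vanishes when all the matrices $W$ have norm at most $\varepsilon$. By (ii) and the identity theorem, it vanishes when all but finitely many do. By (iv), it vanishes for every $\omega\in\mathbb A^{\mathbb N}$. Since $q$ is arbitrary, Lemma~\ref{le:cartan}(a) proves the claim.

\emph{Step 3: finitely many words suffice.} By Lemma~\ref{le:cartan}(a), the components of finitely many functions $\Delta_{\omega^1},\dots,\Delta_{\omega^J}$, with $\omega^j\in\mathbb A_\varepsilon^{\mathbb N}$, generate $\mathcal I$. Put $Q(X)=\max_j|\Delta_{\omega^j}(X)|$. By Step 2 and Lemma~\ref{le:cartan}(b), there is a real neighborhood $\mathcal N\subset\mathcal B$ of $0$ on which
\[
|\Delta_\omega(X)-\Delta_{\omega^j}(X)|\le K\sup\nolimits_{\mathcal B}|\Delta_\omega-\Delta_{\omega^j}|\;Q(X)
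\]
for all $\omega\in\mathbb A^{\mathbb N}$ and all $j$. By (iv), there are $N$ and neighborhoods $O_j$ of the first $N$ letters of $\omega^j$ such that the right side is at most $Q(X)/2$ whenever $\omega$ begins in $O_j$.

The set $Z=\{X\in\mathcal N:Q(X)=0\}$ is null by (ii) and (iii). For $X\in\mathcal N\setminus Z$, let $j(X)$ be the first index that attains the maximum in $Q$. If $\omega$ begins in $O_{j(X)}$, then $|\Delta_\omega(X)|\ge Q(X)/2>0$. By (i), the orbit leaves $\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cure}]
Give $\xi(0)$ a positive density, independently of the dither and the delays. There are at most countably many saddles. By Lemma~\ref{le:basic} and Fubini's theorem, it suffices to show that convergence to a fixed saddle has probability zero.

Since $\Pc$ is thick, there are indices $\ell_i\ge1$ with $\ell_{i+1}\ge\ell_i+N$ and
\[
\{\ell_i-1,\dots,\ell_i+d+N-1\}\subset\Pc .
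\]

We first show that $X_\ell$ has a density for $\ell=\ell_i$. Condition on the delays, and fix a possible list $0=n_0<\dots<n_r=\ell+d-1$ of event indices. When this list occurs, the loop agrees up to time $t_\ell$ with an auxiliary loop that transmits at exactly these indices. There are finitely many lists, so it suffices to treat the auxiliary loop.

Suppose that $\xi(0)$ and the first $q$ packets have a joint density, which is true for $q=0$. For frozen values of these packets, \eqref{eq:loop} is an ordinary differential equation with a given input. Its flow $\xi(0)\mapsto\xi(n_qh)$ is a diffeomorphism onto its image, so $\xi(n_qh)$ has a density. The zero set of $c$ is null, so $y_{n_q}\ne0$ almost surely. The next packet $(I+\Gamma_{n_q})y_{n_q}$ therefore has a conditional density. By induction, $\xi(0)$ and all the packets have a joint density. Using the flow once more, so do $\xi(t_\ell)$ and all the packets. The vector $X_\ell$ is a marginal of this one, because $\ell-1,\dots,\ell+d-1$ are all events. Consequently, almost surely $X_{\ell_i}\notin Z$ for all $i$.

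Let $\mathcal F_\ell$ be generated by $\xi(0)$, the $\Gamma_q$ with $q<\ell+d$, and the $\tau_q$ with $q<\ell$. Then $X_\ell$ is $\mathcal F_\ell$-measurable. The word $(\omega_{\ell_i},\dots,\omega_{\ell_i+N-1})$ involves only forced transmissions. It is independent of $\mathcal F_{\ell_i}$, measurable for $\mathcal F_{\ell_{i+1}}$, and has a fixed law with support $\mathbb A_\varepsilon^N$.

Set $j(X)=1$ outside $\mathcal N\setminus Z$. Given $\mathcal F_{\ell_i}$, the word lies in $O_{j(X_{\ell_i})}$ with probability bounded below by a positive constant. Almost surely this happens for infinitely many $i$. By Lemma~\ref{le:words}, $X_\ell$ then cannot remain in $\mathcal N$ for all large $\ell$. But convergence to the saddle would imply $X_\ell\to0$, by \eqref{eq:W}.
\end{proof}

\begin{remark}
The proof uses only that the decisions are causal and respect \eqref{eq:W}. Theorem~\ref{th:cure} therefore holds for every measurable causal rule that transmits at least when $\ell=0$, $\ell\in\Pc$ or \eqref{eq:trigger} holds. Implementing the remedy requires no knowledge of the location or the energy of the saddles.
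\end{remark}

\section{Applications}

For a scalar output, the definitions give
\begin{equation}\label{eq:tf}
\bar c(pI-\bar A)^{-1}\bar b=\tfrac\mu2\big[CB-p\,C((p-\mu)I-A)^{-1}B\big].
\end{equation}

\subsection{The pendulum}

Consider the normalized pendulum with damping injection,
\begin{equation}\label{eq:pend}
\ddot q+\zeta\dot q+\sin q=-D\hat y,\qquad y=\dot q,
\end{equation}
where $\zeta\ge0$, $D>0$ and $\Hc=\frac12\dot q^2+1-\cos q$. Assumption~\ref{as:1} holds. Lemma~\ref{le:small} applies with $U=\Hc+\nu\dot q\sin q$ for small $\nu>0$, so Assumption~\ref{as:2} holds for small parameters.

At the upright position, $A$ has eigenvalues $\lambda>0$ and $-\mu<0$, with $\lambda\mu=1$. The right side of \eqref{eq:tf} equals
\[
\frac{D/2}{p-\lambda-\mu}.
\]
The stable mode is therefore trapping for all $\zeta$ and $D$, with $\gamma=-D/(2(\lambda+\mu))$. In the windows \eqref{eq:window}, a controller designed to bring the pendulum down balances it upright from an open set of initial states.

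A concrete case can be checked by hand. Take the standard mechanism without delay, with $\zeta=0$, $D=3/2$, $h=0.1$ and $s=0.2355$. In the linearized loop, a hold of length $T$ multiplies $\dot q$ by $\cosh T-\vartheta\sinh T$, where $\vartheta=D-(q-\pi)/\dot q$. It maps $\vartheta$ increasingly to
\[
D+\frac{\vartheta\cosh T-\sinh T-D}{\cosh T-\vartheta\sinh T}.
\]
On $[1.945,1.966]$ the trigger selects $T=h$ for $\vartheta\ge\vartheta_c\approx1.9529$, and $T=2h$ otherwise. Table~\ref{tab} shows that both branches map into the interior of this interval, while $|\dot q|$ contracts by a factor below $0.81$. These strict inclusions persist under the nonlinear terms when $\dot q$ is small.

\begin{table}[t]
\centering
\caption{The two branches of the event map at the upright position.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Range of $\vartheta$ & Inter-event time & Image (rounded)\\
\hline\hline
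$[1.945,\vartheta_c)$ & $0.2$ & $[1.9498,1.9638]$\\
\hline
$[\vartheta_c,1.966]$ & $0.1$ & $[1.9479,1.9649]$\\
\hline
\end{tabular}
\end{table}

The pendulum also shows that thickness cannot be weakened in Theorem~\ref{th:cure}. In particular, forcing every tenth sample, or even nine samples out of ten, is not enough.

\begin{theorem}\label{th:sharp}
Suppose that $\Pc$ is not thick. For every sufficiently small $h$ there is an interval of thresholds $s=\mu h+O(h^2)$ with the following property. If $\varepsilon,\tau_M\le h^3$, then \eqref{eq:pend} satisfies Assumptions \ref{as:1}--\ref{as:2}, and a nonempty open set of initial states converges to the upright position for every realization of the delays and the dither.
\end{theorem}

\begin{proof}
The assumptions were verified above. Let the runs of $\Pc$ have length at most $L$. Apply Lemma~\ref{le:relay} with $k=1$ and $\frac1{4(L+2)}\le\beta\le\frac1{2(L+2)}$. Each inter-event time is $h$ or $2h$. The variable $z$ is scalar, and we orient it so that $\bar b,\bar c>0$.

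Fix $r\in(0,1]$ with $\bar Ar\le\beta\bar b/2$ for all these $\beta$. Let $h$ be small and $|z|\le r$. By \eqref{eq:relay}, a step with $u=0$ decreases $z$, by at most $2\beta\bar bh$. A step with $u=1$ increases $z$ by at most $2\bar bh$, and by at least
\[
2(1-2\beta)\bar bh\ge2L\beta\bar bh .
\]
If $z\ge r/2$, the trigger fires at the next sample, so $z$ decreases. If $z\le-r/2$, then $u=0$ only when the next sample is forced. This happens at most $L$ times in a row, and the following step with $u=1$ recovers the whole loss.

Starting from $|z|<r/2$ and $0<a<h^3$, we thus have $|z|\le r/2+O(h)\le r$ at every event. By \eqref{eq:relay}, $a$ tends to zero.
\end{proof}

\subsection{An interconnection without feedthrough}

Capture also occurs with $D=0$, the architecture of \cite{ACGV}. Take $J_i=0$, $R_i=I$, $G_1=(2,1)^\top$, $G_2=1$, $H_1=1-\cos\xi_1+\frac12\xi_2^2$ and $H_2=1-\cos\xi_3$. Lemma~\ref{le:small} applies with $U=\Hc$. At the saddle $(\pi,0,\pi)$ we have $CB=0$ and
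\[
C(pI-A)^{-1}B=-\frac{3p+5}{p^3-p^2+2p+6}.
\]
The denominator is strictly increasing on $\R$, and its real root $-\mu$ lies in $(-5/3,-1)$. This root is not cancelled, so $Cv\ne0$. The other two roots have real part $(1+\mu)/2>0$.

By \eqref{eq:tf}, the polynomial \eqref{eq:num} is $\frac\mu2(3(p-\mu)+5)$. Its leading coefficient is positive and its root $\mu-5/3$ is negative, so the mode is trapping. In the ideal loop this saddle attracts only a curve in a three-dimensional space. With the parameters of Theorem~\ref{th:trap} it attracts an open set.

\section{Conclusions}

A Lyapunov-Krasovskii certificate for a periodic event-triggered port-Hamiltonian loop does not imply that saddles are avoided, even for arbitrarily small thresholds, periods and delays. For analytic loops with nondegenerate critical points and i.i.d.\ order-preserving delays, the certificate does give almost global convergence once small relative dither and a thick schedule of forced transmissions are added. No schedule with bounded runs gives this guarantee for all such loops and dither amplitudes.

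Some questions remain open. Theorem~\ref{th:trap} needs a real stable mode, and Theorem~\ref{th:windows} needs all stable modes to be real. They do not decide whether the standard mechanism captures at a saddle with only oscillatory stable modes, which is the case for the controller gains simulated in \cite{ACGV}. Theorem~\ref{th:cure} has no such restriction, but it gives no bound on the escape time and does not cover correlated delays or reordered packets.

\end{document}
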